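# Set estimation with an oversized radius: the r-convex hull beyond r-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $r$-convex hull of a random sample when the support $S\subset\mathbb R^d$ is not $r$-convex, so that the target is the $r$-convex hull of $S$. In measure, the usual convergence rates hold for almost every $r$. In the Hausdorff metric they hold for almost every $r$ when $d\le3$, and this fails in every dimension $d\ge4$: there are sets in Serra's regular model for which a whole interval of radii has a polynomially slower rate. For $d\ge6$ the worst rate at a typical radius is $n^{-2/(d^2-1)+o(1)}$ instead of $n^{-2/(d+1)+o(1)}$, and no other estimator avoids this loss.

**Résumé**

Nous étudions l'enveloppe $r$-convexe d'un échantillon dont le support n'est pas $r$-convexe. En mesure, les vitesses usuelles restent valables pour presque tout $r$. Pour la distance de Hausdorff, il en est ainsi en général si et seulement si $d\le3$. Pour $d\ge6$, nous déterminons l'exposant optimal.

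## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be a random sample from a distribution with compact support $S\subset\mathbb R^d$, $d\ge2$. Its $r$-convex hull $C_r(\mathcal X_n)$ is what remains of the space after removing every open ball of radius $r$ that contains no sample point. Its error is usually measured by the distance in measure $d_\mu(A,A')=\mu(A\triangle A')$, where $\mu$ is Lebesgue measure, by the Hausdorff distance $d_H$, or by the Hausdorff distance between boundaries.

When $S$ is $r$-convex the estimator is well understood. Rodríguez-Casal [14] obtained the Hausdorff rate $(\log n/n)^{1/d}$ for standard sets, and the rate $(\log n/n)^{2/(d+1)}$, in all three distances, for sets in Serra's regular model. See [1,6,12] for expected errors, boundary length and volume estimation.

In practice $r$ is chosen by the user, and it may well be too large. It is remarked in [14, Section 3] that $C_r(\mathcal X_n)$ should then approximate $C_r(S)$, the support seen at resolution $r$. We ask whether it does, and at what rate. As far as we know, this has not been studied. Later work treats a large radius as something to be detected and avoided: Rodríguez-Casal and Saavedra-Nieves [15,16] and Cotsakis [5] use the fact that $C_r(S)\setminus S$ then contains a ball. In geometric inference, Chazal, Cohen-Steiner, Lieutier and Thibert [4] study a dilation followed by a smaller erosion, under a lower bound on the gradient of the distance function. The hull is the case of equal radii, and we assume no such bound.

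The answer depends on the distance and on the dimension. In measure, the rates of [14] survive for almost every radius. In the Hausdorff metric they survive for almost every radius when $d\le3$. For $d\ge4$ they can fail on an interval of radii, even in Serra's regular model. We give an upper bound valid in all dimensions and show that its exponent is optimal for $d\ge6$. For $d=4,5$ we prove a polynomial loss, but we do not determine the exact exponent.

The closest geometric results are due to Ferry [8] and Fu [9]. The critical values of the distance function to a compact set form a null set when $d\le3$, but not necessarily when $d\ge4$. Neither statement settles our question. The hull can degenerate at a regular value of the distance function, and a critical point of that function may have no effect on the hull. We need a Sard theorem for a second distance function, namely the distance to a set that itself moves with $r$.

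Section 2 fixes the notation and recalls the known rates. Section 3 describes how the target can be unstable. The main results are stated in Section 4 and proved in Section 5.

## 2. Notation and preliminary results

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis, and $B(x,r)$, $\mathring B(x,r)$ for the closed and open balls. We put $B(A,t)=\{x:d(x,A)\le t\}$. The $s$-dimensional Hausdorff measure is $\mathcal H^s$. The letters $c,C$ denote positive constants whose values may change.

**Definition 1.** The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ disjoint from $A$.

An open ball is a union of open balls of any smaller radius. Hence $C_r(A)$ increases with $r$, as well as with $A$.

A compact set $S$ is *standard* if $\mu(S\cap B(s,t))\ge ct^d$ for all $s\in S$ and $0<t\le1$. It is *regular* if it belongs to Serra's regular model. By Walther [18], this means that $\partial S$ is a $C^1$ hypersurface whose outer unit normal is Lipschitz. The inverse of the Lipschitz constant is then a *rolling radius*: a ball of that radius rolls freely inside and outside $S$. Regular sets are standard.

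The observations are independent, with a density whose support is $S$ and which is bounded below on $S$ by a positive constant. We work under either of two conditions, each with its own rate.

**(A)** $S$ is standard, and $\epsilon_n=(\log n/n)^{1/d}$.

**(R)** $S$ is regular, and $\epsilon_n=(\log n/n)^{2/(d+1)}$.

**Theorem 1** (Cuevas and Rodríguez-Casal [7]; Rodríguez-Casal [14]). *Under* (A), *$d_H(S,\mathcal X_n)=O(\epsilon_n)$ with probability one. Under* (R), *for every sufficiently small $r>0$, $d_H(S,C_r(\mathcal X_n))=O(\epsilon_n)$ with probability one.*

We will also use the generalized gradient of a distance function; see [3]. For a closed set $A$ and $z\notin A$, let $\mathcal N_A(z)$ be the set of unit vectors pointing from $z$ to its nearest points in $A$. Put
$$g_A(z)=d\big(0,\operatorname{conv}\mathcal N_A(z)\big).$$
The function $g_A$ is lower semicontinuous. The one-sided derivative of $d(\cdot,A)$ at $z$ in the direction $w$ is $-\max_{v\in\mathcal N_A(z)}\langle v,w\rangle$. In particular, if $g_A(z)>0$, this derivative is at least $g_A(z)$ in some unit direction.

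## 3. The estimator and its target

Let $Y_r=\{y:d(y,S)\ge r\}$ be the set of centres of the open balls of radius $r$ that miss $S$. Then
$$C_r(S)=\{x:d(x,Y_r)\ge r\},$$
and $C_r(\mathcal X_n)\subset C_r(S)$. The two Hausdorff errors will be treated together, through
$$D_n(r)=\max\big\{d_H(C_r(S),C_r(\mathcal X_n)),\ d_H(\partial C_r(S),\partial C_r(\mathcal X_n))\big\}.$$

**Definition 2.** A radius $r$ is *critical of the first kind* if $d(y,S)=r$ and $g_S(y)=0$ for some $y$. It is *critical of the second kind* if $d(x,Y_r)=r$ and $g_{Y_r}(x)=0$ for some $x$, which is then called a *pinch point*. The set of all critical radii is denoted by $\Sigma$.

Two examples show why some radii must be excluded.

**Example 1.** Let $S\subset\mathbb R^2$ be the union of the unit discs centred at $\pm\sqrt3e_1$, and let $r=1$. Every $y\in Y_1$ satisfies $|y\pm\sqrt3e_1|^2\ge4$, and hence $|y|\ge1$. Since $\pm e_2\in Y_1$, the origin is a pinch point. If $h$ is a small multiple of $n^{-2/3}$, a uniform sample misses the discs $\mathring B(\pm e_2,1+h)$ with high probability. These discs cover $B(0,\sqrt h)$. The error is thus of order at least $n^{-1/3}$, although $S$ is smooth.

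**Example 2.** Let $d\ge3$ and let $y_0,\dots,y_d$ be the vertices of a regular simplex inscribed in the unit sphere. The point $s_i=-2y_i/d$ lies on $\partial B(y_j,1)$ for all $j\ne i$. Let $S$ be a union of small narrow solid cones, with apexes $s_i$ and axis directions $-y_i$. This set is standard and meets the balls $B(y_j,1)$ only at the apexes. If $|y|<1$, then
$$\min_i|y-s_i|^2\le|y|^2+4(1-|y|)/d^2<1,$$
so $0\in C_1(S)$. But almost surely the sample misses the closed balls $B(y_j,1)$, which cover $B(0,2/d)$. At $r=1$ the estimator is therefore inconsistent.

## 4. Main results

We begin with the distance in measure, for which the dimension plays no special role.

**Theorem 2.** *Assume* (A) *or* (R). *With probability one, $d_\mu(C_r(S),C_r(\mathcal X_n))\to0$ for every $r>0$. This distance is $O(\epsilon_n)$ whenever $t\mapsto\mu(C_t(S))$ is differentiable at $r$, and hence for almost every $r$.*

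The next theorem gives the same rates for the Hausdorff errors in the dimensions of most practical interest.

**Theorem 3.** *Assume* (A) *or* (R). *The set $\Sigma$ is closed in $(0,\infty)$, and with probability one*
$$D_n(r)=O(\epsilon_n)\qquad\text{for every } r\notin\Sigma .$$
*If $d\le3$, then $\mathcal H^{(d-1)/2}(\Sigma)=0$, and in particular $\Sigma$ is Lebesgue null. If $\partial S$ is a $C^\infty$ hypersurface, then $\Sigma$ is Lebesgue null in every dimension.*

Without extra smoothness, the following holds in all dimensions.

**Theorem 4.** *Assume* (A) *or* (R). *With probability one, $D_n(r)\to0$ for all $r$ outside a countable set, and*
$$D_n(r)=O\big((\epsilon_n\log^2n)^{1/(d-1)}\big)$$
*for all $r$ outside a Lebesgue null set. Both exceptional sets depend only on $S$.*

Our last result shows that the restriction $d\le3$ cannot be relaxed, and that the root of order $d-1$ really occurs. We write $\mathbb P_S$ for the law of a uniform sample on $S$.

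**Theorem 5.** *Let either $d\ge4$ and $\beta=1/2$, or $d\ge6$ and $\beta>1/(d-1)$. There are a regular set $S\subset\mathbb R^d$ and a nondegenerate interval $I$ such that the following holds for every $r\in I$.*

(a) *We have*
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P_S\Big(d_H(C_r(S),C_r(\mathcal X_n))\ge c\,n^{-2\beta/(d+1)}\Big)=1,$$
*and the same is true for the distance between the boundaries.*

(b) *There are $c>0$ and regular sets $S_n\subset S$, with a common rolling radius, such that for all large $n$ every estimator $T_n$ satisfies*
$$\max_{S'\in\{S,S_n\}}\mathbb P_{S'}\Big(d_H(C_r(S'),T_n)\ge c\,n^{-2\beta/(d+1)}\Big)\ge\frac13 .$$

**Remark 1.** Theorems 3 and 5 show that the Hausdorff rates of [14] hold for all regular sets and almost all radii if and only if $d\le3$. Since $n^{-1/(d+1)}$ is asymptotically larger than $(\log n/n)^{1/d}$, the sets of Theorem 5 do not even attain the rate known for nonsmooth $r$-convex supports.

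**Remark 2.** For $d\ge6$, Theorems 4 and 5 identify $2/(d^2-1)$ as the supremum of the exponents of $1/n$ that are valid for every regular set at almost every radius. For $d=4,5$ they place this supremum between $2/(d^2-1)$ and $1/(d+1)$.

## 5. Proofs

For $0<\epsilon<r$ define
$$K_{r,\epsilon}=\{x:d(x,Y_{r-\epsilon})\ge r\},$$
$$\sigma=\sigma(r,\epsilon)=\sup_{y\in Y_{r-\epsilon}}d(y,Y_r),\qquad \omega=\omega(r,\epsilon)=\sup_{x\in C_r(S)}d(x,K_{r,\epsilon}).$$
Both $\sigma$ and $\omega$ increase with $\epsilon$. By compactness, $\sigma\to0$ as $\epsilon\to0$. The triangle inequality gives
$$\{x:d(x,Y_r)\ge r+\sigma\}\subset K_{r,\epsilon}.\tag{1}$$
The first lemma reduces all the upper bounds to deterministic questions.

**Lemma 1.** *With probability one, for every $r>0$ there is $L$ such that, for large $n$ and $\epsilon=L\epsilon_n$,*
$$K_{r,\epsilon}\subset C_r(\mathcal X_n)\subset C_r(S),\qquad D_n(r)\le\max\{\sigma,\omega\}.$$

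**Proof.** Suppose that $\mathring B(y,r)$ misses the sample. It then misses $C_{1/j}(\mathcal X_n)$ for every integer $j\geq 1/r$. By Theorem 1, $d(y,S)\ge r-L\epsilon_n$, uniformly in $y$. This proves the inclusions, and it shows that the two hulls are within Hausdorff distance $\omega$.

A point of $\partial C_r(S)$ is not interior to $C_r(\mathcal X_n)$, so it lies within $\omega$ of $\partial C_r(\mathcal X_n)$. Conversely, by (1), a point $x\in\partial C_r(\mathcal X_n)$ satisfies $r\le d(x,Y_r)\le r+\sigma$. Moving towards a nearest point of $Y_r$, we reach $\partial C_r(S)$ within distance $\sigma$. $\square$

**Proof.** (Theorem 2) Kneser [10] proved that $\mu(B(A,\kappa t))\le\kappa^d\mu(B(A,t))$ for compact $A$ and $\kappa\ge1$. Apply this to the intersection of $Y_{r'}$ with a large ball. We get
$$\mu\{x:t\le d(x,Y_{r'})<t'\}\le C(t'-t)$$
for $r'$ and $t<t'$ near $r$. By (1), $\mu(C_r(S)\setminus K_{r,\epsilon})\le C\sigma\to0$. Moreover,
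$$C_r(S)\setminus K_{r,\epsilon}\subset\big(C_r(S)\setminus C_{r-\epsilon}(S)\big)\cup\{x:r-\epsilon\le d(x,Y_{r-\epsilon})<r\}.$$
This set has measure $O(\epsilon)$ if the monotone function $t\mapsto\mu(C_t(S))$ is differentiable at $r$. Lemma 1 concludes the proof. $\square$

Theorems 3 and 4 rest on the next three lemmas.

**Lemma 2.** *Let $A$ be closed, $d(z,A)\ge t>0$ and $\epsilon,\lambda>0$. There is $z'\in B(z,\epsilon/\lambda)$ such that either $d(z',A)\ge t+\epsilon$, or $t\le d(z',A)<t+\epsilon$ and $g_A(z')\le\lambda$.*

**Proof.** Let $z'$ maximize $\min\{d(z',A),t+\epsilon\}-\lambda|z'-z|$. Comparison with $z$ gives $|z'-z|\le\epsilon/\lambda$ and $d(z',A)\ge t$. If $d(z',A)<t+\epsilon$, the derivative of $d(\cdot,A)$ at $z'$ is at most $\lambda$ in every unit direction. $\square$

Call a set $E$ *$\delta$-flat* if, for some unit vector $v$,
$$|\langle x-x',v\rangle|\le\tfrac12|x-x'|+\delta\qquad(x,x'\in E).$$
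If $\pi$ is the projection onto $v^\perp$, then $|x-x'|\le2|\pi x-\pi x'|+2\delta$ on $E$. Hence a $0$-flat set is bi-Lipschitz equivalent to a subset of $\mathbb R^{d-1}$. Likewise, a bounded $C\delta$-flat set can be covered by $O(\delta^{1-d})$ balls of diameter $\delta/3$.

Fix $0<r_0<r_1$ and consider the following subsets of $B(S,r_1)$:
$$M=\{y:r_0\le d(y,S)\le r_1,\ g_S(y)\le\lambda\},$$
$$P_\delta=\{x:\ r\le d(x,Y_r)\le r+\delta\text{ and }g_{Y_r}(x)\le\lambda\text{ for some }r\in[r_0,r_1]\}.$$
Covering bounds for $M$ are known; see [9,11]. We need them also for $P_\delta$, which collects points from all radii at once.

**Lemma 3.** *Let $S$ be standard. There are $\lambda,\eta\in(0,1)$ and an integer $J$ such that, for $0\le\delta\le\eta^2$:*

(i) *$M$ is a union of $J$ sets that are $0$-flat, and $P_\delta$ is a union of $J$ sets that are $(d+1)\delta$-flat;*

(ii) *$d(x,S)\ge\eta$ for all $x\in P_\delta$.*

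**Proof.** Suppose that $A$ is closed, $t=d(x,A)\ge r_0$ and $g_A(x)\le\lambda$. By Carathéodory's theorem, $|\sum_{i=0}^d\alpha_iv_i|\le\lambda$ for some convex combination of vectors $v_i\in\mathcal N_A(x)$, with $\alpha_0\ge1/(d+1)$. If $d(z,A)\ge t-\delta$, then $|z-x-tv_i|\ge t-\delta$, and so
$$\langle z-x,v_i\rangle\le\frac{|z-x|^2}{2r_0}+\delta\qquad\text{for all } i.$$
Combining these inequalities gives
$$|\langle z-x,v_0\rangle|\le(d+1)\Big(\lambda|z-x|+\frac{|z-x|^2}{2r_0}+\delta\Big).\tag{2}$$

For two points of $M$, inequality (2) applies with $A=S$, $\delta=0$, and $x$ the point closer to $S$. For two points $z,x\in P_\delta$ with radii $r'\le r$, it applies with $A=Y_r$, because $z\in C_{r'}(S)\subset C_r(S)$. Take $\lambda\le1/(8(d+1))$. Divide each set into pieces of diameter at most $r_0/(4(d+1))$ on which $v_0$ stays within $1/4$ of a fixed unit vector. This proves (i).

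For $x\in P_\delta$, inequality (2) also holds for all $z\in S$, since $S\subset C_r(S)$. Therefore
$$\mu(S\cap B(x,2\eta))\le C\eta^{d-1}(\lambda\eta+\eta^2+\delta).$$
If $d(x,S)<\eta$, the left side is at least $c\eta^d$. This is impossible when $\lambda$ and $\eta$ are small. $\square$

**Lemma 4.** *Given $\eta>0$, there are $L,\epsilon_0>0$ with the following property. If $r\in[r_0,r_1]$, $0<\epsilon\le\epsilon_0$, $d(x,S)\ge\eta$ and $d(x,Y_r)\le r+\epsilon$, then $x\notin C_{r-L\epsilon}(S)$.*

**Proof.** Take $y\in Y_r$ with $|x-y|\le r+\epsilon\le2r$. Put $\alpha=4r\epsilon/\eta^2$, which is less than $1/5$ if $\epsilon_0$ is small. The function
$$Q(z)=(1-\alpha)(|z-y|^2-r^2)+\alpha(|z-x|^2-\eta^2)$$
is nonnegative on $S$, while $Q(x)\le3r\epsilon-\alpha\eta^2<0$. The set $\{Q<0\}$ is an open ball whose squared radius is
$$(1-\alpha)r^2+\alpha\eta^2-\alpha(1-\alpha)|x-y|^2\ge(1-5\alpha)r^2 .$$
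So $x$ lies in an open ball that misses $S$ and has radius at least $r-20r_1^2\epsilon/\eta^2$. $\square$

**Proof.** (Theorem 3) The theorem follows from Lemma 1 and the next two propositions.

**Proposition 1.** *The set $\Sigma$ is closed in $(0,\infty)$. If $r\notin\Sigma$, then $\sigma(r,\epsilon)$ and $\omega(r,\epsilon)$ are $O(\epsilon)$.*

**Proof.** The radii of the first kind form a closed set, by lower semicontinuity of $g_S$. Suppose that $r$ is not one of them. Then $g_S>c$ wherever $d(\cdot,S)$ is close to $r$, and Lemma 2 gives
$$d_H(Y_{r'},Y_r)\le|r-r'|/c$$
for $r'$ close to $r$. In particular $\sigma=O(\epsilon)$. It also follows that a limit of pinch points with radii tending to $r$ is a pinch point with radius $r$. Hence $\Sigma$ is closed.

If $r$ is not of the second kind either, then $g_{Y_r}>c'$ wherever $d(\cdot,Y_r)$ is close to $r$. Lemma 2 and (1) give $\omega\le\sigma/c'$. $\square$

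**Proposition 2.** *If $S$ is standard, then $\mathcal H^{(d-1)/2}(\Sigma)=0$. If $\partial S$ is a $C^\infty$ hypersurface, then $\Sigma$ is Lebesgue null.*

**Proof.** For radii of the first kind these statements are due to Fu [9] and Rifford [13], respectively. We treat both kinds together. It suffices to consider radii in $[r_0,r_1]$.

Let $x,x'$ be critical points of the same kind, with radii $r,r'$. We claim that
$$|r-r'|\le C|x-x'|^2.\tag{3}$$
Put $A=S$ for the first kind and $A=Y_r$ for the second. Since $g_A(x)=0$, some $v\in\mathcal N_A(x)$ satisfies $\langle x'-x,v\rangle\ge0$. Thus
$$d(x',A)\le|x'-x-rv|\le r+|x-x'|^2/(2r_0).$$
For the first kind, this inequality and its symmetric counterpart give (3). For the second kind we may assume that $|x-x'|$ is small. Lemmas 3(ii) and 4 show that $x'\notin C_t(S)$ for $t<r-C|x-x'|^2$. Since $x'\in C_{r'}(S)$, we get $r'\ge r-C|x-x'|^2$. By symmetry, (3) follows.

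By (3) and Lemma 3(i), it is now enough to prove the following fact, which is the classical last step in Sard theorems of this type (compare [9]). *If $E\subset\mathbb R^m$ is bounded and $|h(z)-h(z')|\le C|z-z'|^2$ on $E$, then $\mathcal H^{m/2}(h(E))=0$.*

We may take $E$ closed. Let $z$ be a density point of $E$ and let $k\ge1$. Every $z'\in E$ close enough to $z$ is joined to $z$ by a chain in $E$ with $k$ steps, each of length at most $3|z-z'|/k$. Hence $|h(z')-h(z)|=o(|z'-z|^2)$. By Vitali's covering lemma, the density points can be covered by balls with radii $t_i$ such that $\sum t_i^m\le C$ and the oscillation of $h$ on the $i$th ball is an arbitrarily small fraction of $t_i^2$. The remaining points form a null set, so they can be covered with $\sum t_i^m$ arbitrarily small. This proves the fact.

Now let $\partial S$ be $C^\infty$. If $r$ is of the first kind, then $r^2$ is a critical value of the smooth function
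$$(y,(s_j),(\gamma_j))\mapsto\frac{\sum_j\gamma_j|y-s_j|^2}{\sum_j\gamma_j},\qquad s_j\in\partial S.$$

Otherwise, let $x$ be a pinch point with radius $r$. Write $\sum_i\alpha_i(y_i-x)=0$, where $\alpha_i>0$ and the $y_i$ are nearest points to $x$ in $Y_r$. Then $d(y_i,S)=r$. The cone generated by $\mathcal N_S(y_i)$ is closed and pointed, since $g_S(y_i)>0$. This cone contains $x-y_i$. Indeed, if it did not, some direction at $y_i$ would increase the distance to $S$ and decrease the distance to $x$, which is impossible. Thus
$$\alpha_i(x-y_i)=\sum_j\gamma_{ij}(s_{ij}-y_i),\qquad\gamma_{ij}>0,$$
where the $s_{ij}$ are nearest points to $y_i$ in $S$. Since $x\notin S$ by Lemma 3(ii), the strict triangle inequality gives $\sum_j\gamma_{ij}>\alpha_i$. These relations say that $r^2$ is a critical value of
$$\frac{\sum_{i,j}\gamma_{ij}|y_i-s_{ij}|^2-\sum_i\alpha_i|x-y_i|^2}{\sum_{i,j}\gamma_{ij}-\sum_i\alpha_i},$$
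regarded as a smooth function of $x,y_i\in\mathbb R^d$, $s_{ij}\in\partial S$ and the coefficients, where the denominator is nonzero. Only countably many such functions occur, and Sard's theorem applies to each of them. $\square$

This completes the proof of Theorem 3. $\square$

**Proof.** (Theorem 4) We show that, for all small $\delta$ and $\epsilon$, the set
$$\{r\in[2r_0,r_1]:\max\{\sigma(r,\epsilon),\omega(r,\epsilon)\}>\delta\}\tag{4}$$
has outer measure at most $C\epsilon\delta^{1-d}$. Take $\lambda,\eta$ from Lemma 3. We may assume that $\epsilon\le\lambda^2\delta/9$, since otherwise the bound is trivial.

Suppose first that $\sigma>\delta$, and choose $y\in Y_{r-\epsilon}$ with $d(y,Y_r)>\delta$. Lemma 2 gives $y'\in M\cap Y_{r-\epsilon}$ within $\delta/3$ of $y$. Fix a covering of $M$ by $O(\delta^{1-d})$ closed balls of diameter $\delta/3$. A ball $Q$ of this covering that contains $y'$ misses $Y_r$. Hence
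$$r-\epsilon\le\max_Q d(\cdot,S)<r .$$
Each $Q$ accounts for an interval of radii of length $\epsilon$. So the radii with $\sigma>\delta$ have outer measure $O(\epsilon\delta^{1-d})$. The same argument applies with $\lambda\delta/3$ in place of $\delta$.

It remains to treat the radii with $\sigma\le\lambda\delta/3$ and $\omega>\delta$. Choose $x\in C_r(S)$ with $d(x,K_{r,\epsilon})>\delta$. Apply Lemma 2 with $A=Y_r$, $t=r$, and $\sigma$ in place of $\epsilon$. By (1), we obtain $x'\in P_\delta\cap C_r(S)$ within $\delta/3$ of $x$.

Fix a covering of $P_\delta$ by $O(\delta^{1-d})$ balls of diameter $\delta/3$, and let $Q$ be one that contains $x'$. Every $z\in Q$ satisfies $d(z,S)\ge\eta/2$ and $d(z,Y_{r-\epsilon})<r$. By Lemma 4, $Q$ misses $C_{r-(L+1)\epsilon}(S)$. Therefore
$$r-(L+1)\epsilon\le\inf\{t:Q\cap C_t(S)\ne\emptyset\}\le r.\tag{5}$$
Again each $Q$ accounts for an interval of length $O(\epsilon)$. This proves the bound for (4).

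Now take $\epsilon=2^{-k}$ and $\delta^{d-1}=k^22^{-k}$. By the Borel–Cantelli lemma and monotonicity in $\epsilon$, for almost every $r$ we have
$$\max\{\sigma,\omega\}=O\big((\epsilon\log^2(1/\epsilon))^{1/(d-1)}\big).$$

Finally, suppose that $\omega(r,\epsilon)\not\to0$. Then $\omega>\delta=1/j$ for some large $j$ and all small $\epsilon$, while $\sigma\to0$. By (5), $r$ is one of the finitely many infima attached to the covering of $P_{1/j}$. There are only countably many such radii. Lemma 1 completes the proof. $\square$

**Proof.** (Theorem 5) The theorem is a consequence of the following geometric statement.

**Proposition 3.** *Let $d$ and $\beta$ be as in Theorem 5. There are a regular set $S$, a nondegenerate interval $I$ and constants $c,C$ with the following property. For every $r\in I$ there is $x\in\partial C_r(S)$ and, for every small $h>0$, a regular set $S'\subset S$ with rolling radius $c$, such that*
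$$\mu(S\setminus S')\le Ch^{(d+1)/2},\qquad B(x,ch^\beta)\cap C_r(S')=\emptyset .$$

To deduce the theorem, take $h=(\alpha/n)^{2/(d+1)}$. With probability at least $1-C\alpha$ the sample lies in $S'$, and then $C_r(\mathcal X_n)$ misses $B(x,ch^\beta)$. This gives (a).

For (b), let $S_n=S'$, with $\alpha$ so small that the two laws of the sample are within total variation distance $1/3$. The two targets are more than $ch^\beta$ apart. The events that $T_n$ lies within $ch^\beta/2$ of each of them are therefore disjoint, and (b) follows.

**Proof.** (Proposition 3) We describe the idea first. As in Example 1, we want two tangent balls that miss $S$, neither of which can slide over the point of tangency. We need one such pair for each radius in an interval. The pairs will be indexed by sequences of digits, as in Whitney's example [19] of a function with an interval of critical values. We prescribe the points and normals at which the balls touch $S$, and then obtain $S$ by extension. In the first construction, the contact points of each ball lie on the side facing the pinch point. In the second they are antipodal. This requires more dimensions, but it lets the balls move much faster than their radius changes.

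Write $\|W\|=\sup|W|+\sup|\nabla W|+\operatorname{Lip}(\nabla W)$. We use Whitney's extension theorem in the following form [17, Chapter VI, Theorem 4]. Suppose that values $W(s)$ and gradients $W'(s)$, bounded by $\tau$, are prescribed on a subset of a Euclidean space, and that
$$|W(s')-W(s)-\langle W'(s),s'-s\rangle|\le\tau|s'-s|^2,\qquad|W'(s')-W'(s)|\le\tau|s'-s| .$$
Then they have an extension with $\|W\|\le C\tau$, where $C$ depends only on the dimension.

*A common framework.* Let $U=B(e_d,1)\cup B(-e_d,1)$. In each construction we choose two points $\bar s=\pm e_d+\bar v$, with $|\bar v|=1$, on each of the two spheres. The four points will be at distance at least $1$ from one another and from the origin. To each of them we attach a function
$$G_{\bar s}(z)=-\langle\bar v,z-\bar s\rangle+\text{a nonnegative quadratic form in }z-\bar s .$$
Put $\rho=1/100$ and $\kappa=\rho/10$.

**Lemma 5.** *There is a smooth function $G$, equal to $1$ outside a compact set and having $0$ as a regular value, such that:*

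(i) *$G=G_{\bar s}$ on each ball $B(\bar s,\rho)$;*

(ii) *$G>0$ on $U$, except at the four points $\bar s$;*

(iii) *$\mathring B(y,1)$ meets $\{G<0\}$ whenever $|y|\le1$ and $y$ is at distance at least $\kappa$ from both $e_d$ and $-e_d$.*

**Proof.** Add to $G_{\bar s}$ a smooth convex function of $|z-\bar s|$ that vanishes on $[0,\rho]$ and then increases rapidly. The set where the sum is nonpositive is a smooth convex body in $B(\bar s,3\rho/2)$, and it meets $U$ only at $\bar s$.

Let $y$ be as in (iii). The points $y+v$ with $|v|=1$, $v\perp e_d$ and $\langle v,y\rangle\ge0$ lie outside $U$. They include half of a great circle, so they are not all covered by the four balls $B(\bar s,2\rho)$. Hence $\mathring B(y,1)$ contains a point outside $U$ and outside these four balls. By compactness, finitely many such points serve for all $y$.

Put small disjoint balls around these points. Let $G$ be a defining function for the union of these balls and the four bodies, equal on each $B(\bar s,3\rho/2)$ to the function chosen above. $\square$

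Let $\tau'>0$ be small, let $\|W\|\le\tau'$, and put $S=\{G+W\le0\}$. We say that a ball $\mathring B(y,R)$ is *fitted* if $|R-1|\le\tau'$, if $y$ is within $\tau'$ of one of the centres $\pm e_d$, and if the following holds. For each of the two vectors $\bar v$ attached to that centre, there is a unit vector $v$ within $\tau'$ of $\bar v$ such that
$$(G+W)(s)=0,\qquad\nabla(G+W)(s)=-v,\qquad\text{where }s=y+Rv.\tag{6}$$

**Lemma 6.** *If $\tau'$ is small enough, then $S$ is regular and the following holds.*

(i) *If $|R-1|\le\tau'$ and $\mathring B(y,R)$ meets $B(0,\tau')$ but misses $S$, then $y$ is within $2\kappa$ of $e_d$ or $-e_d$.*

(ii) *Fitted balls miss $S$. Given one fitted ball near each centre, and a small $h>0$, there is a regular set $S'\subset S$ that still misses both balls after their radii are increased by $h$. It has rolling radius $c$, and $\mu(S\setminus S')\le Ch^{(d+1)/2}$.*

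**Proof.** Regularity holds because $\nabla(G+W)$ is Lipschitz and bounded away from zero near $\partial S$. Part (i) follows from Lemma 5(iii) by compactness.

For (ii), let $\mathring B(y,R)$ be fitted and let $z\in S$ satisfy $|z-y|<R+h$. By Lemma 5(ii), $z$ lies in one of the two corresponding balls $B(\bar s,\rho)$. Since $G$ is convex there, (6) gives
$$0\ge(G+W)(z)\ge-\langle v,z-s\rangle-\tau'|z-s|^2 .$$
Consequently
$$|z-y|^2-R^2=2R\langle v,z-s\rangle+|z-s|^2\ge\tfrac12|z-s|^2.$$
Thus the fitted ball misses $S$, and $|z-s|\le3\sqrt h$. Since $\langle v,z-s\rangle\le h$, we also have $(G+W)(z)\ge-2h$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(0,3)$ and supported in $B(0,4)$. Define $S'$ by adding $3h\chi((\cdot-s)/\sqrt h)$ to $G+W$ for each of the four points $s$. This removes all points $z$ as above. The added terms have gradients $O(\sqrt h)$ and bounded second derivatives, so $S'$ is regular uniformly in $h$. The removed set lies in four layers of thickness $O(h)$ and diameter $O(\sqrt h)$. $\square$

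In both constructions, $\tau>0$ is a small parameter that is fixed last. Until then, constants do not depend on $\tau$.

*First construction: $d\ge4$, $\beta=1/2$.* A *state* consists of the following data:

- a radius $R$ and an orthonormal basis $(u_1,u_2,u)$ of $\operatorname{span}(e_1,e_2,e_d)$;
- two centres $y^\pm$ with $y^+-y^-=2Ru$;
- unit vectors $v_1^+,v_2^+\in\operatorname{span}(u_1,u)$ and $v_1^-,v_2^-\in\operatorname{span}(u_2,u)$.

Its contact points are $s_j^\pm=y^\pm+Rv_j^\pm$, and we put $x=(y^++y^-)/2$. The initial state has $R=1$, basis $(e_1,e_2,e_d)$, centres $\pm e_d$, and
$$\bar v_j^+=\tfrac12\big(-e_d+(-1)^j\sqrt3e_1\big),\qquad\bar v_j^-=\tfrac12\big(e_d+(-1)^j\sqrt3e_2\big).$$
The quadratic form in $G_{\bar s}$ is $\frac16\langle z-\bar s,e_2\rangle^2$ at the two upper points and $\frac16\langle z-\bar s,e_1\rangle^2$ at the two lower points.

We use five smooth flows on the states near the initial one. Their time parameters are $a^\pm,p^\pm,w$, and quantities not mentioned stay fixed.

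- The flow $a^+$ rolls the upper ball around the lower one: $\dot u=u_2$, $\dot u_2=-u$, $\dot y^+=2Ru_2$ and $\dot v_j^+=\langle v_j^+,u\rangle u_2$.
- The flow $p^+$ increases the radius while preserving the two lower tangent planes: $\dot R=1$, $\dot y^-=\xi$ and $\dot y^+=\xi+2u$. Here $\xi\in\operatorname{span}(u_2,u)$ is determined by $\langle\xi,v_1^-\rangle=\langle\xi,v_2^-\rangle=-1$.
- The flows $a^-$ and $p^-$ are obtained by exchanging the two balls, exchanging $u_1$ and $u_2$, and replacing $u$ by $-u$.
- The flow $w$ is the translation $\dot y^\pm=e_3$.

Let $(s,v)$ be an upper contact point with its vector, and put $\Gamma=\langle v,u\rangle$. Along any concatenation of these flows,
$$ds=R(2+\Gamma)u_2\,da^++e_3\,dw+O(|dp^+|+|dp^-|),$$
$$dv=\Gamma u_2\,da^+,\qquad\langle v,ds\rangle=\Psi\,dp^+,\tag{7}$$
where $\Psi$ is a smooth function of the state. Symmetric formulas hold for the lower contacts.

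Next we choose the step sizes. Split the positive integers into sets $J_0,J_+,J_-$, consisting of $5$, $3$ and $3$ residue classes modulo $11$. Put $\theta=2^{-11/10}<1/2$.

For $k\in J_0$, let $w_k=\theta^{\nu}$, where $\nu$ is the rank of $k$ in $J_0$. Since $\nu=5k/11+O(1)$, we have $w_k\asymp2^{-k/2}$.

For $k\in J_+\cup J_-$, put $k^*=k$ on $J_+$ and $k^*=3k/2$ on $J_-$. List these integers by increasing $k^*$, breaking ties arbitrarily. The rank of $k$ is then
$$\nu=\tfrac3{11}\big(1+\tfrac23\big)k^*+O(1)=\tfrac5{11}k^*+O(1).$$
Put $a_k^+=\theta^\nu$. Thus $a_k^+\asymp2^{-k/2}$ on $J_+$ and $a_k^+\asymp2^{-3k/4}$ on $J_-$. Define $a_k^-$ in the same way, with $J_+$ and $J_-$ exchanged.

Finally, let $p_k^+=2^{-k}$ on $J_0\cup J_+$ and $p_k^-=2^{-k}$ on $J_-$. All steps not yet defined are zero.

Given $t\in\{0,1\}^{\mathbb N}$, start from the initial state. Successively for each $k$ with $t_k=1$, run the five flows, in a fixed order, for the times $\tau a_k^\pm$, $\tau w_k$ and $\tau^3p_k^\pm$. The limit state is within $O(\tau)$ of the initial one. Its radius is
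$$R(t)=1+\tau^3\sum_kt_k2^{-k}.$$
These radii fill the interval $I=[1,1+\tau^3]$.

Let $t$ and $t'$ first differ at the index $k$, and put $\ell=\tau2^{-k/2}$. Join the two limit states through their common state before step $k$. This path has length $O(\ell)$, and the variation of $p^\pm$ along it is $O(\tau\ell^2)$. Write $\Delta$ for increments along the path from $t$ to $t'$, and put $\zeta=|\Delta a^+|+|\Delta w|$.

A signed sum of distinct powers of $\theta$ is comparable in absolute value to its largest term. Hence $\zeta\ge c\tau2^{-3k/4}$. Also $\zeta\ge c\tau2^{-i/2}$ if $t$ and $t'$ differ at an index $i\in J_0\cup J_+$. It follows that
$$\ell^2\le C\tau\zeta,\qquad\ell^3\le C\tau\zeta^2,\qquad|\Delta p^+|\le C\tau\zeta^2.\tag{8}$$
The analogous bounds hold for $a^-$ and $p^-$.

Freeze the coefficients of (7) at the state $t$, where $\Gamma=-\frac12+O(\tau)$. Using (8), we obtain
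$$\Delta s=\tfrac32\Delta a^+e_2+\Delta w\,e_3+O(\tau\zeta),\qquad\Delta v=-\tfrac12\Delta a^+e_2+O(\tau\zeta).$$
In particular $|\Delta s|\asymp\zeta$. Along the path, $v-v(t)=\Gamma(a^+-a^+(t))u_2+O(\ell^2)$, and $u_2\perp e_3$. Therefore
$$\begin{aligned}\langle v(t),\Delta s\rangle&=\int\langle v,ds\rangle-\int\langle v-v(t),ds\rangle\\&=\Psi\,\Delta p^+-\tfrac12R\Gamma(2+\Gamma)(\Delta a^+)^2+O(\ell^3)\\&=\tfrac38(\Delta a^+)^2+O(\tau\zeta^2).\end{aligned}$$
We have thus shown that
$$\langle v(t),\Delta s\rangle-\tfrac16\langle\Delta s,e_2\rangle^2=O(\tau|\Delta s|^2),\qquad\Delta v+\tfrac13\langle\Delta s,e_2\rangle e_2=O(\tau|\Delta s|).$$

These are exactly Whitney's conditions for the data $W(s)=-G(s)$ and $W'(s)=-v-\nabla G(s)$. The lower contacts are treated symmetrically. The data are $O(\tau)$, so the conditions are automatic for contact points near different points $\bar s$. We obtain $W$ with $\|W\|=O(\tau)$ such that all the balls $\mathring B(y^\pm(t),R(t))$ are fitted to $S=\{G+W\le0\}$.

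Fix $t$. We claim that $x=x(t)$ belongs to $C_R(S)$, where $R=R(t)$. By Lemma 6(i), it suffices to consider a ball $\mathring B(y+\xi,R)$ that misses $S$, where $y=y^\pm(t)$ and $|\xi|\le3\kappa$. For each of the two contacts $(s,v)$ of $y$, (6) gives
$$(G+W)(z)\le-\langle v,z-s\rangle+\tfrac14|z-s|^2\qquad\text{on }B(\bar s,\rho).$$
So $S$ contains $B(s+2v,2)\cap B(\bar s,\rho)$. This set includes the point of $B(s+2v,2)$ nearest to $y+\xi$. Hence $|\xi-(R+2)v|\ge R+2$, that is,
$$\langle\xi,v\rangle\le\frac{|\xi|^2}{2(R+2)}.$$
Now $x-y=\alpha_1v_1+\alpha_2v_2$, where $v_1,v_2$ are the two contact vectors and $\alpha_j=1+O(\tau)$. Therefore $\langle\xi,x-y\rangle\le|\xi|^2/2$, and so $|x-y-\xi|\ge R$. This proves the claim. Since $x$ lies on the boundary of a fitted ball, $x\in\partial C_R(S)$.

Finally, the two balls $\mathring B(y^\pm(t),R+h)$ cover $B(x,\sqrt h)$. Lemma 6(ii) now gives the proposition with $\beta=1/2$.

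*Second construction: $d\ge6$, $\beta>1/(d-1)$.* Put $m=d-1\ge5$. We may assume that $\beta<1/4$. Take $\bar v=\pm e_1$ for the upper sphere and $\bar v=\pm e_2$ for the lower one, and let all four quadratic forms be zero.

Fix an integer $b\ge3$ so large that $N=b^m-b^{m-1}$ and $\theta=1/(3b)$ satisfy $N\ge\theta^{-1/\beta}$. In particular $N\ge\theta^{-4}$. A *digit* is now a vector $i\in\{0,\dots,b-1\}^m$, and its value is $\iota(i)=\sum_ji_jb^{m-j}$. For a sequence of digits $t=(t_k)_{k\ge1}$, put $\ell_k=\tau\theta^k$ and
$$z(t)=\sum_k\ell_kt_k,\qquad R(t)=1+\tau^5\sum_k\iota(t_k)N^{-k},\qquad\phi(t)=\frac1{20b}\sum_k(t_{k,1}-t_{k,2})\ell_k^2 .$$
Call $t$ *good* if $t_{k,1}\ge1$ for all $k$. The values of the digits allowed in a good sequence are $N$ consecutive integers. So the radii of the good sequences fill an interval $I$.

Let $q(t)=(R^2-z_1^2-z_2^2)^{1/2}$ and $V(t)=(q^{-1}-1)(z_1,-z_2,0,\dots,0)\in\mathbb R^m$. Let $t|k$ be the sequence $t$ with all digits after the $k$th replaced by zero. Define
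$$\psi(t)=\sum_k\ell_k\langle V(t|(k-1)),t_k\rangle,$$
$$x(t)=\Big(z,\ \tfrac12(z_1^2-z_2^2)+\phi+\psi\Big),\qquad y^\pm(t)=x(t)\pm(-z_1,z_2,0,\dots,0,q).$$
Then $|y^\pm-x|=R$, $y^+\in e_1^\perp$ and $y^-\in e_2^\perp$. The term $\psi$ makes $x$ move tangentially to the two spheres. It is a discrete horizontal lift, in the spirit of Balogh's construction [2] of large characteristic sets.

Let $t$ and $t'$ first differ at the index $k$, and put $\ell=\ell_k$. In this construction $\Delta$ denotes the value at $t$ minus the value at $t'$. We write $\Delta_j=\Delta z_j$, and primes refer to $t'$. We have
$$|\Delta z|\le C\ell,\qquad|\Delta\phi|\le\ell^2/10,\qquad|\Delta R|\le C\tau\ell^4,\tag{9}$$
and $|\Delta_j|\ge2\ell/3$ whenever $t_{k,j}\ne t'_{k,j}$.

As a function of $(z,R)$, $V$ has derivative $O(\tau)$. Hence $\Delta\psi=\langle V(t'),\Delta z\rangle+O(\tau\ell^2)$, and so
$$\Delta x_d=\frac{z_1'\Delta_1-z_2'\Delta_2}{q'}+\tfrac12(\Delta_1^2-\Delta_2^2)+\Delta\phi+O(\tau\ell^2).$$
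Expanding the square, we obtain
$$|x(t)-y^\pm(t')|^2-R(t')^2=|\Delta z|^2\mp\big(\Delta_1^2-\Delta_2^2+2\Delta\phi\big)+O(\tau\ell^2).\tag{10}$$

We claim that
$$|x(t)-y^\pm(t')|\ge R(t')+c\ell^2\qquad\text{whenever } t'\ne t\text{ and }R(t')\ge R(t).\tag{11}$$
Consider the upper sign. The main term in (10) is then
$$2\Delta_2^2+\sum_{j\ge3}\Delta_j^2-2\Delta\phi.$$
If $t_k$ and $t_k'$ differ in some coordinate $j\ge2$, this is at least $(\frac49-\frac15)\ell^2$. Otherwise they differ only in the first coordinate, and their values differ by at least $b^{m-1}$. The later digits contribute at most $2\tau^5N^{-k}$ to $|\Delta R|$. So $R(t')\ge R(t)$ forces $t_{k,1}<t'_{k,1}$, and then $\Delta\phi\le-\ell^2/(40b)$. The lower sign is treated in the same way, with the second coordinate in place of the first and $b^{m-2}$ in place of $b^{m-1}$. This proves (11).

Since $|x(t)-y^\pm(t)|=R(t)$, (11) gives $|\Delta y^\pm|\ge c\ell^2$. By (9), $|\Delta R|\le C\tau|\Delta y^\pm|^2$. Whitney's theorem therefore provides a function $F_0$ on $e_1^\perp$ with $\|F_0-1\|=O(\tau)$, which has value $R(t)$ and gradient zero at each $y^+(t)$.

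Let $E$ be the compact set of all the points $y^+(t)$. Let $\delta^*$ be the regularized distance to $E$ in $e_1^\perp$ [17, Chapter VI, Theorem 2]. It is comparable to $d(\cdot,E)$, and its square has a Lipschitz gradient, with constants depending only on $d$. The function $F^+=F_0-\sqrt\tau(\delta^*)^2$ has the same values and gradients as $F_0$ on $E$. Moreover,
$$F^+(y)\le R(t')-c\sqrt\tau\,|y-y^+(t')|^2\quad\text{if $y^+(t')$ is a nearest point to $y$ in $E$.}\tag{12}$$
Define $F^-$ on $e_2^\perp$ in the same way.

Let $\pi_j$ be the projection onto $e_j^\perp$. Using fixed cutoffs, choose $W$ with $\|W\|=O(\sqrt\tau)$, equal to $F^+\circ\pi_1-1$ on the two upper balls $B(\bar s,\rho)$ and to $F^-\circ\pi_2-1$ on the two lower ones. In the upper balls, $S=\{G+W\le0\}$ consists of the points $p$ with $|p_1|\ge F^+(\pi_1p)$, and similarly in the lower ones. All the balls $\mathring B(y^\pm(t),R(t))$ are fitted.

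We now show that $x(t)\in C_{R(t)}(S)$. Suppose that $\mathring B(y,R(t))$ contains $x(t)$ and misses $S$. By Lemma 6(i), we may assume that $y$ is within $2\kappa$ of $e_d$, the other case being symmetric. Put $\hat y=\pi_1y$ and $F=F^+(\hat y)$. The points $\hat y\pm Fe_1$ belong to $S$, so $R(t)+|y_1|\le F$. Hence
$$R(t)\le F,\qquad|x(t)-\hat y|<F.\tag{13}$$
Let $y^+(t')$ be a nearest point to $\hat y$ in $E$. If $t'=t$, then (12) forces $\hat y=y^+(t)$ and $F=R(t)$, contrary to (13). If $t'\ne t$, then (12), (13) and (9) give $R(t')\ge F\ge R(t)$ and $|\hat y-y^+(t')|\le C\tau^{1/4}\ell^2$. For small $\tau$, (11) then yields $|x(t)-\hat y|>R(t')\ge F$, again contrary to (13). As before, it follows that $x(t)\in\partial C_{R(t)}(S)$.

Now fix $\tau$. Let $r\in I$, and choose a good sequence $t$ with $R(t)=r$. Given a small $h$, let $k$ be the least index such that $\tau^5b^{m-1}N^{-k}\le h$. Then
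$$\ell=\ell_k\ge\tau N^{-\beta k}\ge ch^\beta.$$
Obtain $t'$ from $t$ by decreasing $t_{k,1}$ by one. Then $r-h\le R(t')<r$. By Lemma 6(ii), there is a set $S'$ of the required size and regularity that misses both $\mathring B(y^+(t'),r)$ and $\mathring B(y^-(t),r)$.

For this pair, $\Delta_j=0$ for $j\ge2$ and $\Delta\phi=\ell^2/(20b)$. Thus (10) gives
$$|x(t)-y^+(t')|^2\le r^2-c\ell^2.$$
The first $m$ coordinates of $y^+$ are $(0,2z_2,z_3,\dots,z_m)$, and they are the same for $t$ and $t'$. Hence $y^+(t')=y^+(t)-\nu e_d$, where $|\nu|$ is small and, by the last inequality, $\nu\ge c\ell^2$.

The midpoint of $y^+(t')$ and $y^-(t)$ is $x(t)-\nu e_d/2$. Its squared distance to each of them is $r^2-\nu q+\nu^2/4$. The two balls therefore cover the open ball of radius $(\nu q-\nu^2/4)^{1/2}$ about this midpoint, and in particular they cover $B(x(t),\sqrt\nu/2)$. Since $\sqrt\nu\ge ch^\beta$, Proposition 3 is proved. $\square$

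This completes the proof of Theorem 5. $\square$
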